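\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\mbr}{\mathbf r}
\newcommand{\mbc}{\mathbf c}
\newcommand{\Z}{\mathbf Z}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Finite Sinkhorn scaling and dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{15B51, 05C81, 20F69, 31C20.}
\keywords{Matrix scaling, Sinkhorn limits, infinite band matrices,
recurrence, growth of groups.}

\begin{document}

\begin{abstract}
If alternate column and row scaling of a finite matrix stops, then it stops
within two steps. For band matrices indexed by $\Z^d$, it is proved that the
best possible bound is $\lceil d/2\rceil+1$. The same formula holds on every
group of polynomial growth of degree $d\geq 1$, and on every other infinite
finitely generated group there is no bound. On a graph of bounded degree, the
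two-step theorem is true if and only if simple random walk is recurrent.
\end{abstract}

\maketitle

\section{Scaling infinite matrices}

Let $G$ be a connected graph of bounded degree with vertex set $V$.
Fix $o\in V$, and let $\vol(R)$ be the number of vertices at distance at most
$R$ from $o$.

Let $A=(a_{i,j})$ be a nonnegative matrix with row set $I$ and column set $J$,
finite or infinite, and with no zero row or column. A \emph{line} is a row or
a column, and $\Omega=I\sqcup J$ is the set of lines. We call $A$ a
\emph{band matrix over $G$} if there are a map $\pi:\Omega\to V$, with fibers
of bounded size, and a positive integer $\omega$ such that
\[
a_{i,j}\neq 0 \quad\text{implies}\quad \dist(\pi(i),\pi(j))\leq\omega .
\]
The number of nonzero entries in a line is then bounded. Nothing is assumed
about the size of these entries. The basic example is a matrix with
$I=J=\Z^d$ whose nonzero entries lie within a bounded distance of the diagonal.
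A finite matrix is a band matrix over every graph.

Let $\mbr=(r_i)_{i\in I}$ and $\mbc=(c_j)_{j\in J}$ be positive vectors,
bounded away from $0$ and $\infty$. \emph{Row scaling} multiplies each row $i$
by the number that makes its sum $r_i$, and \emph{column scaling} multiplies
each column $j$ by the number that makes its sum $c_j$. A matrix fixed by both
operations is \emph{$(\mbr,\mbc)$-doubly stochastic}, or simply
\emph{doubly stochastic} when all $r_i$ and $c_j$ equal $1$.

Apply the two operations alternately to $A=A_0$, columns first, to obtain
$A_1,A_2,\ldots$. The \emph{stopping time} of $A$ is the least $L$, if there is
one, for which $A_L$ is $(\mbr,\mbc)$-doubly stochastic. Let $L(G)$ be the
supremum of the finite stopping times, over all band matrices over $G$ and all
$\mbr$ and $\mbc$. By transposition, starting with the rows gives the same
number. The matrix
$\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$ shows that
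$L(G)\geq 2$.

An infinite matrix can have stopping time $3$. Draw the $3$-regular tree in
levels indexed by $\Z$, so that each vertex has one edge going up and two going
down. Give weight $7$ to the edges going up from even levels, and weight $1$ to
the others. Let $a_{e,x}$ be the weight of the edge $e$ if $x$ is an endpoint
of $e$, and $0$ otherwise. Take $r_e=2$ and $c_x=3$. We record the nonzero
entries at an even vertex (top) and at an odd vertex (bottom) after each
scaling:
\[
\begin{bmatrix}7&1&1\\1&7&7\end{bmatrix}
\to
\begin{bmatrix}7/3&1/3&1/3\\1/5&7/5&7/5\end{bmatrix}
\to
\begin{bmatrix}5/4&5/4&5/4\\3/4&3/4&3/4\end{bmatrix}
\to
\begin{bmatrix}1&1&1\\1&1&1\end{bmatrix}.
\]

For finite matrices this cannot happen. Convergence of the algorithm goes back
to Sinkhorn and Knopp~\cite{SK}. Ekhad and Zeilberger~\cite{EZ} and
Nathanson~\cite{N} constructed matrices that stop after two steps. Cohen and
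Nathanson~\cite{CN} proved that a finite matrix never has a finite stopping time
greater than $2$, a theorem obtained earlier by Reffel~\cite{R}. Their proof
uses the orthogonality of the kernel of a matrix to the image of its transpose,
which fails for bounded vectors of infinite length. We ask how large a space
must be for the theorem to fail, and what replaces the number $2$. This
question does not seem to have been considered.

The answer is that the stopping time measures dimension. We prove that
\[
L(\Z^d)=\left\lceil \frac d2\right\rceil+1 \qquad\text{for all $d\geq 1$.}
\]
So the two-step theorem holds on the line and in the plane, three steps are
possible in dimensions $3$ and $4$, four steps in dimensions $5$ and $6$, and
so on. The upper bound holds on every graph that satisfies a volume condition
(Theorem~\ref{thm:volume}). We show that $L(G)=2$ exactly when $G$ is recurrent
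(Theorem~\ref{thm:recurrent}), and we compute $L(G)$ for every Cayley graph
(Theorem~\ref{thm:group}).

Several tools come from potential theory. The chains in
Section~\ref{sec:upper} are a nonlinear analogue of the Jordan chains formed by
$\lambda$-polyharmonic functions~\cite{HW}. The cutoff argument follows the
method of Caccioppoli inequalities, used by Yau and Karp to prove Liouville
theorems; see~\cite{HJ,HK} for graphs. The idea of placing a slowly branching
tree in a lattice is taken from Doyle and Snell~\cite{DS}.

\section{Bounding the number of scalings}\label{sec:upper}

Let $S=(s_{i,j})$ be an $(\mbr,\mbc)$-doubly stochastic band matrix. Define
$\mu$ on $\Omega$ by $\mu(i)=r_i$ and $\mu(j)=c_j$, and put $s_{j,i}=s_{i,j}$
for $i\in I$ and $j\in J$. The operator
\[
(Pf)(v)=\frac1{\mu(v)}\sum_w s_{v,w}f(w)
\]
takes functions on $J$ to functions on $I$, and functions on $I$ to functions
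on $J$. It satisfies $P1=1$. We write $\|f\|^2=\sum_v\mu(v)f(v)^2$, summed over
the domain of $f$.

A \emph{chain of length $\ell\geq1$} for $S$ is a sequence of positive
functions $u_0,\ldots,u_\ell$, with $u_j$ defined on $I$ for even $j$ and on
$J$ for odd $j$, such that $u_0=1$, $u_1$ is not identically $1$, and
\begin{equation}\label{eq:chain}
Pu_{j+1}=\frac1{u_j}\qquad\text{for $0\leq j<\ell$.}
\end{equation}
The chain is \emph{bounded} if $u_0,\ldots,u_\ell$ are bounded above and
$u_0,\ldots,u_{\ell-1}$ are bounded away from $0$. An initial segment of a
bounded chain is a bounded chain. We always put $z_j=u_j-1$, so that $z_0=0$
and~\eqref{eq:chain} becomes
\begin{equation}\label{eq:z}
Pz_{j+1}=-\frac{z_j}{u_j}.
\end{equation}

\begin{lemma}\label{lem:chain}
\begin{enumerate}
\item[(a)] If $S$ has a chain of length $\ell$, then some matrix with the same
support as $S$ or $S^t$ has stopping time $\ell+1$.
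\item[(b)] If a band matrix has finite stopping time $L\geq2$, then $A_L$ or
$A_L^t$ has a bounded chain of length $L-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_{-1}=1$ on $J$. Let $S_j$ be the matrix with entries
$s_{v,w}u_j(v)u_{j-1}(w)$, where $v$ is in the domain of $u_j$ and $w$ is in
the domain of $u_{j-1}$. In particular, $S_0=S$.

(a) Let $1\leq j\leq\ell$. By~\eqref{eq:chain}, the line $w$ of $S_j$ has sum
$\mu(w)$, and the line $v$ has sum $\mu(v)u_j(v)/u_{j-2}(v)$. Scaling the lines
$v$ turns $S_j$ into $S_{j-1}$. Hence
\[
2S_\ell\to S_\ell\to\cdots\to S_1\to S_0
\]
is a sequence of $\ell+1$ alternate scalings. The column sums of $S_1$ are
$\mu u_1$, which is not $\mu$, so the sequence does not stop earlier. If the
first step is a row scaling, transpose everything.

(b) After transposing, we may suppose that step $L$ is a column scaling. Put
$S=A_L$. Step $t$ divides the lines that it scales by a positive function
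$\rho_t$, namely the line sums of $A_{t-1}$ divided by $\mu$. Define $u_0=1$ and
\[
u_j=\rho_{L+1-j}\,u_{j-2}\qquad\text{for $1\leq j\leq L-1$.}
\]
By induction, $A_{L-j}=S_j$. This matrix has just been scaled along the domain
of $u_{j-1}$, and so $u_{j-1}Pu_j=1$. The function $u_1=\rho_L$ is not
identically $1$, because $L$ is minimal.

Let each line have at most $D$ nonzero entries, and put
$K=D\sup\mu/\inf\mu$. For $t\geq2$, the entries of $A_{t-1}$ are at most
$\sup\mu$, and so $\rho_t\leq K$. For $t\geq3$, it follows that
$A_{t-1}\geq A_{t-2}/K$ entrywise. The lines scaled at step $t$ have sums $\mu$
in $A_{t-2}$, and so $\rho_t\geq1/K$. Since $u_j$ is a product of functions
$\rho_t$ with $t\geq L+1-j$, the chain is bounded.
\end{proof}

The next inequality takes the place of orthogonality. In this section and the
next, $C$ denotes a positive constant, which may change from line to line. It
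may depend on the graph, the matrix and the chain, but not on the cutoff
functions.

\begin{lemma}\label{lem:cutoff}
Let $u_0,\ldots,u_\ell$ be a bounded chain, and let $1\leq j<\ell$. Let
$\psi,\varphi,\delta$ be nonnegative, finitely supported functions on $\Omega$
such that
\begin{equation}\label{eq:cutoff}
\varphi(w)\leq\psi(v)\leq\varphi(w)+\delta(w)
\qquad\text{whenever $s_{v,w}>0$.}
\end{equation}
Then
\[
\|\psi z_j\|^2\leq C\,\|\psi z_j\|\,\|\delta z_{j+1}\|
+C\sum_w\mu(w)\varphi(w)^2\,|z_{j-1}(w)z_{j+1}(w)|.
\]
In particular, if $\ell\geq 2$, then
\begin{equation}\label{eq:first}
\|\psi z_1\|\leq C\|\delta z_2\|.
\end{equation}
\end{lemma}

\begin{proof}
All sums below are finite. Using~\eqref{eq:z} for $j$ and then for $j-1$, we
obtain
\begin{align*}
\sum_v\mu(v)\psi(v)^2\frac{z_j(v)^2}{u_j(v)}
&=-\sum_{v,w}s_{v,w}\psi(v)^2z_j(v)z_{j+1}(w)\\
&=-\sum_{v,w}s_{v,w}\left(\psi(v)^2-\varphi(w)^2\right)z_j(v)z_{j+1}(w)\\
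&\qquad+\sum_w\mu(w)\varphi(w)^2\frac{z_{j-1}(w)z_{j+1}(w)}{u_{j-1}(w)}.
\end{align*}
If $s_{v,w}>0$, then $0\leq\psi(v)^2-\varphi(w)^2\leq2\psi(v)\delta(w)$. By the
Cauchy--Schwarz inequality with weights $s_{v,w}$, the last double sum has
absolute value at most $2\|\psi z_j\|\,\|\delta z_{j+1}\|$. The lemma follows
because $u_j$ and $1/u_{j-1}$ are bounded, and $z_0=0$.
\end{proof}

For a finite matrix, the choice $\psi=\varphi=1$ and $\delta=0$
in~\eqref{eq:first} gives $z_1=0$. This is essentially the proof in~\cite{CN}.

\begin{theorem}\label{thm:volume}
Let $k$ be a positive integer. If
\begin{equation}\label{eq:test}
\sum_{R=1}^\infty\frac{R^{2k-1}}{\vol(R)}=\infty,
\end{equation}
then $L(G)\leq k+1$.
\end{theorem}

\begin{proof}
Suppose not. By Lemma~\ref{lem:chain}, some band matrix $S$ over $G$ has a
bounded chain of length $k+1$. Choose $v_0$ with $z_1(v_0)\neq0$, and put
\[
|v|=\left\lceil\dist(\pi(v_0),\pi(v))/\omega\right\rceil .
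\]
If $s_{v,w}>0$, then $|v|$ and $|w|$ differ by at most $1$. For $R\geq1$, the
set of lines with $|v|\leq R$ has $\mu$-measure at most $C\vol(CR)$.

We first show that $z_2$ is small on average. Write $x_+=\max(x,0)$, and let
$x_+^0$ mean $1$ if $x>0$ and $0$ otherwise. For a positive integer $R$ and
$0\leq j\leq k+1$, define
\[
\psi_j(v)=(2R+j-|v|)_+^{\,k+1-j}
\qquad\text{and}\qquad N_j=\|\psi_jz_j\|.
\]
Let $1\leq j\leq k$, and put $p=k+1-j$ and $x=2R+j-|w|$. If $s_{v,w}>0$, then
\[
(x-1)_+^p\leq\psi_j(v)\leq(x+1)_+^p\leq(x-1)_+^p+2p\,(x+1)_+^{p-1}.
\]
Thus~\eqref{eq:cutoff} holds with $\psi=\psi_j$, $\varphi(w)=(x-1)_+^p$, and
$\delta=2p\,\psi_{j+1}$. Moreover,
\[
\varphi(w)^2\leq(x-1)_+^{p+1}(x+1)_+^{p-1}=\psi_{j-1}(w)\psi_{j+1}(w).
\]
Lemma~\ref{lem:cutoff} and the Cauchy--Schwarz inequality give
\[
N_j^2\leq C(N_j+N_{j-1})N_{j+1}.
\]
Since $N_0=0$, induction on $j$ shows that $N_j\leq CN_{j+1}$ for
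$1\leq j\leq k$. The function $z_{k+1}$ is bounded, and $\psi_{k+1}$ is the
indicator of $|v|\leq2R+k$. Therefore
$N_2^2\leq CN_{k+1}^2\leq C\vol(CR)$. We have $\psi_2(w)\geq R^{k-1}$ for
$|w|\leq R$, and so there is a constant $C_0$ such that
\begin{equation}\label{eq:z2}
\sum_{|w|\leq R}\mu(w)z_2(w)^2\leq C_0R^{2-2k}\vol(C_0R)
\qquad\text{for all $R\geq 1$.}
\end{equation}

Next we combine many scales. Put $\beta_n=4^{nk}/\vol(2^{n+1}C_0)$. Grouping
the terms of~\eqref{eq:test} into dyadic blocks shows that
$\sum\beta_n=\infty$. Fix $m$, and let
$\alpha_n=\beta_n/(\beta_1+\cdots+\beta_m)$ for $1\leq n\leq m$. Let
$\chi_n(t)$ equal $1$ for $t\leq2^n$, equal $0$ for $t\geq2^{n+1}$, and be
linear in between. Condition~\eqref{eq:cutoff} holds for
\begin{gather*}
\psi(v)=\sum_{n=1}^m\alpha_n\chi_n(|v|),\qquad
\varphi(w)=\sum_{n=1}^m\alpha_n\chi_n(|w|+1),\\
\delta(w)=\sum_{\substack{1\leq n\leq m\\ 2^n\leq|w|\leq2^{n+1}}}
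2^{1-n}\alpha_n .
\end{gather*}
The last sum has at most two terms, and $\psi(v_0)=1$. By~\eqref{eq:first}
and~\eqref{eq:z2},
\[
z_1(v_0)^2\leq C\|\delta z_2\|^2
\leq C\sum_{n=1}^m\frac{\alpha_n^2}{\beta_n}
=\frac{C}{\beta_1+\cdots+\beta_m}.
\]
Letting $m\to\infty$ gives $z_1(v_0)=0$, a contradiction.
\end{proof}

\section{Two scalings and recurrence}

For $k=1$, condition~\eqref{eq:test} is a classical sufficient condition for
the recurrence of simple random walk. Recurrence itself is the exact criterion
for the two-step theorem. We count finite graphs as recurrent.

\begin{theorem}\label{thm:recurrent}
We have $L(G)=2$ if and only if $G$ is recurrent. If $G$ is transient, then
some band matrix over $G$ becomes doubly stochastic after exactly three
scalings.
\end{theorem}

\begin{proof}
Let $G$ be recurrent, and suppose that $L(G)\geq3$. Then some band matrix has a
bounded chain of length $2$. Choose $v_0$ with $z_1(v_0)\neq0$. By
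recurrence~\cite[Theorem 2.12]{W}, there are finitely supported functions
$f:V\to[0,1]$ with $f(\pi(v_0))=1$ and with arbitrarily small energy
\[
\mathcal E(f)=\sum_{\text{edges }xy}(f(x)-f(y))^2.
\]
Put $\psi=f\circ\pi$. Let $\varphi(w)$ and $\varphi(w)+\delta(w)$ be the
minimum and the maximum of $f$ on the ball of radius $\omega$ about $\pi(w)$.
Then~\eqref{eq:cutoff} holds, and $\delta(w)^2$ is at most $2\omega$ times the
energy of $f$ on the edges of this ball. Each edge occurs for boundedly many
$w$, and $z_2$ is bounded. By~\eqref{eq:first}, we have
$z_1(v_0)^2\leq C\mathcal E(f)$, and so $z_1(v_0)=0$, a contradiction.

Now let $G$ be transient, with maximum degree $\Delta$. Let $g(x)$ be the
expected number of visits to $o$ by the walk started at $x$, divided by
$\deg o$. Then $0\leq g\leq g(o)<\infty$, and $\sum_{y\sim x}(g(x)-g(y))$ is
$1$ for $x=o$ and $0$ otherwise. Put $h=1+g(o)-g$.

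Orient the edges of $G$, and add one edge $e_0$ with head $o$ and no tail. Let
$E$ be the enlarged edge set. Let $\partial_{x,e}$ be $1$ if $x$ is the head of
$e$, be $-1$ if $x$ is the tail of $e$, and be $0$ otherwise. The function
$\theta(e)=\sum_x\partial_{x,e}h(x)$ is bounded, and $\theta(e_0)=h(o)=1$. For
every $x\in V$,
\begin{equation}\label{eq:flow}
\sum_e\partial_{x,e}\theta(e)
=\sum_{y\sim x}(h(x)-h(y))+\partial_{x,e_0}=0.
\end{equation}

Put $\kappa=1/(8\Delta+8)$. For $\varepsilon>0$ so small that
$\varepsilon|\theta|\leq1$, define functions on $E$ by
\[
t=\kappa\varepsilon\theta,\qquad m=\kappa\sqrt{1+t^2},\qquad
\zeta=\frac{t}{\sqrt{1+t^2}}.
\]
They satisfy
\begin{equation}\label{eq:zeta}
m\zeta=\kappa^2\varepsilon\theta,\qquad
\frac1{1-\zeta^2}=1+t^2,\qquad
\frac{\zeta}{1-\zeta^2}=\varepsilon m\theta .
\end{equation}
Extend $h$, $t$ and $\zeta$ by zero to $X=V\sqcup E$.

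Define two $X\times X$ matrices. The matrix $Q$ has entries
$Q_{x,e}=m(e)\partial_{x,e}$ for $x\in V$ and $e\in E$, and no other nonzero
entries. The symmetric matrix $M$ has $M_{x,e}=M_{e,x}=|Q_{x,e}|$, no other
nonzero entries off the diagonal, and the diagonal that makes every row sum
$1$. Because $m\leq2\kappa$, the off-diagonal entries in a row of $M$ have sum
at most $1/4$. Hence $M$ is nonnegative, and is within $1/2$ of the identity as
an operator on $\ell^\infty(X)$. So there is a function $p$ with
\[
Mp=1+t^2\qquad\text{and}\qquad\|p-1\|_\infty\leq2\|t\|_\infty^2.
\]

Let $I=J=X\times\{1,-1\}$, and define
\[
s_{(a,\sigma),(b,\tau)}=\tfrac12\left(M_{a,b}+\sigma\tau Q_{a,b}\right).
\]
This is a doubly stochastic matrix. Sending each edge to its head shows that it
is a band matrix over $G$. The functions
\[
u_1(b,\tau)=1+\tau\zeta(b)\qquad\text{and}\qquad
u_2(a,\sigma)=p(a)-\sigma\varepsilon h(a)
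\]
are positive for small $\varepsilon$, and $u_1(e_0,1)\neq1$.
By~\eqref{eq:flow} and~\eqref{eq:zeta}, we have $Q\zeta=0$ and
$\varepsilon Q^th=\zeta/(1-\zeta^2)$. Therefore $Pu_1=1+\sigma Q\zeta=1$ and
\[
Pu_2=Mp-\tau\varepsilon Q^th=\frac{1-\tau\zeta}{1-\zeta^2}=\frac1{u_1}.
\]
Thus $1,u_1,u_2$ is a chain, and Lemma~\ref{lem:chain} gives a matrix with
stopping time $3$.
\end{proof}

\section{Many scalings}

We construct long chains on a tree, and then move the tree into a group. Let
$k\geq1$, let $\lambda\geq4$ be an even integer, and put
$\gamma=\log2/\log\lambda$. Let $T(k,\lambda)$ be the rooted tree in which each
vertex of depth $n$ has $b_n$ children, where
\[
b_n=\begin{cases}
\lambda^k&\text{if $n=\lambda^i-1$ for some $i\geq1$,}\\
2\lambda^{k-1}&\text{if $n=\lambda^i$ for some $i\geq1$,}\\
1&\text{otherwise.}
\end{cases}
\]
This tree has bounded degree, and $\vol(R)\asymp R^{2k+\gamma}$. The branching
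at odd depths will damp the functions on columns, and the branching at even
depths will damp the functions on rows.

\begin{lemma}\label{lem:tree}
There is a rational band matrix over $T(k,\lambda)$, with rows and columns
indexed by the edges of the tree, that becomes doubly stochastic after exactly
$k+2$ scalings.
\end{lemma}

\begin{proof}
An edge $e$ has an endpoint $e^0$ of even depth and an endpoint $e^1$ of odd
depth. Put
\[
s_{e,f}=\frac1{\deg(e^1)\deg(f^0)}\qquad\text{if $e^1$ is adjacent to $f^0$,}
\]
and $s_{e,f}=0$ otherwise. Each vertex $y$ of even depth equals $f^0$ for
exactly $\deg y$ edges $f$, and similarly for odd depth. It follows that $S$ is
doubly stochastic. It also follows that, on functions of $f^0$ (for columns)
and of $e^1$ (for rows), the operator $P$ takes the average over neighboring
vertices.

We look for a chain in which $u_j$ depends only on the depth $n$, where $n$ is
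even for odd $j$ and odd for even $j$. Equation~\eqref{eq:z} becomes
\begin{equation}\label{eq:recursion}
z_{j+1}(n+1)=-\frac{z_{j+1}(n-1)}{b_n}
-\left(1+\frac1{b_n}\right)\frac{z_j(n)}{u_j(n)}
\qquad\text{for $n\geq1$,}
\end{equation}
together with $z_{j+1}(1)=-z_j(0)/u_j(0)$ for odd $j$. Choose a small rational
$\varepsilon>0$, and set $z_1(0)=\varepsilon$ and $z_j(0)=0$ for odd $j\geq3$.
These equations then determine $z_1,z_2,\ldots$ in turn, with rational values,
as long as the denominators do not vanish. We claim that, for
$1\leq j\leq k+1$ and all sufficiently small $\varepsilon$,
\begin{equation}\label{eq:decay}
|z_j(n)|\leq C_j\,\varepsilon\,(n+1)^{j-1-k},
\end{equation}
where $C_j$ is independent of $n$ and $\varepsilon$.

Since $z_0=0$, we have $|z_1(n)|=\varepsilon\lambda^{-ki}$, where $i$ is the
least nonnegative integer with $n<\lambda^{i+1}$. This proves~\eqref{eq:decay}
for $j=1$. Suppose that it holds for some $j\leq k$, and take $\varepsilon$ so
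small that $u_j\geq1/2$. Iterating~\eqref{eq:recursion} gives
\[
|z_{j+1}(n)|\leq4\sum_{\substack{0\leq t<n\\ t\not\equiv n\ (2)}}|z_j(t)|
\prod_{\substack{t<s<n\\ s\equiv t\ (2)}}\frac1{b_s}.
\]
For either parity of $t$, at least $\log_\lambda\frac{n+1}{t+1}-2$ of the
numbers $b_s$ in the product are greater than $1$, and each of these is at
least $2\lambda^{k-1}=\lambda^{k-1+\gamma}$. So the product is at most a
constant times $\left(\frac{t+1}{n+1}\right)^{k-1+\gamma}$. Because
$j-2+\gamma>-1$, we obtain
\[
|z_{j+1}(n)|\leq\frac{C\varepsilon}{(n+1)^{k-1+\gamma}}
\sum_{t=0}^{n-1}(t+1)^{j-2+\gamma}
\leq C_{j+1}\,\varepsilon\,(n+1)^{j-k}.
\]
This proves the claim.

The exponents in~\eqref{eq:decay} are at most $0$. For small $\varepsilon$, the
functions $u_0,\ldots,u_{k+1}$ are therefore positive and form a chain. The
matrix constructed from this chain in Lemma~\ref{lem:chain} is rational and has
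stopping time $k+2$.
\end{proof}

Since $\gamma\to0$ as $\lambda\to\infty$, Lemma~\ref{lem:tree} shows that the
exponent $2k-1$ in Theorem~\ref{thm:volume} cannot be replaced by any larger
real number.

Let $\Gamma$ be an infinite group with a finite symmetric generating set, and
let $|g|$ be the word length of $g$. In the Cayley graph of $\Gamma$, the
distance from $g$ to $g'$ is $|g^{-1}g'|$. From now on, $\vol$ refers to this
graph.

\begin{lemma}\label{lem:embed}
Suppose that $\vol(R)\geq cR^{2k+1}$ for some $c>0$ and all $R\geq1$. Then
there is a map $F$ from the vertices of $T(k,4)$ to $\Gamma$, with fibers of
bounded size, such that adjacent vertices have images at distance at most $1$.
\end{lemma}

\begin{proof}
Put $b=2^{4k-1}$. For $i\geq0$, call the vertices of depth $4^i-1$ the
\emph{nodes of generation $i$}. A node $x$ of generation $i\geq1$ has one
ancestor $x'$ among the nodes of generation $i-1$, its \emph{predecessor}. A
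node is the predecessor of at most $b$ nodes, so generation $i$ has at most
$b^i$ nodes.

Independently for each node $x$, of generation $i$ say, choose $g_x$ uniformly
at random from
\[
\{g\in\Gamma:4^i\leq|g|\leq3\cdot4^i\}.
\]
This set contains the ball of radius $4^i$ about any element of length
$2\cdot4^i$, and so it has at least $c\,2^{(4k+2)i}$ elements. Fix a shortest
word for every element of $\Gamma$. For $0\leq t\leq3\cdot4^i$, let $g_x[t]$ be
the element represented by the first $\lfloor t|g_x|/(3\cdot4^i)\rfloor$
letters of the word for $g_x$. The map $t\mapsto g_x[t]$ is at most
three-to-one, and consecutive values are at distance at most $1$.

Let $F$ send the root to the identity. Recursively, let
$F(y)=F(x)g_x[t]$ whenever $y$ is a descendant of $x$ at distance
$t\leq3\cdot4^i$. Adjacent vertices have images at distance at most $1$. It
remains to bound the fibers.

Call a pair $(x,t)$ with $0\leq t<3\cdot4^i$ a \emph{site} of generation $i$,
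and call $F(x)g_x[t]$ its \emph{position}. Generation $i$ has at most
$3\cdot2^{(4k+1)i}$ sites. Every vertex of the tree corresponds to one site,
and every site to at most $b$ vertices.

Put $q=4k+3$. Call a sequence of sites $(x_1,t_1),\ldots,(x_q,t_q)$
\emph{separated} if their generations $1\leq i_1\leq\cdots\leq i_q$ have the
same parity and the predecessors $x_1',\ldots,x_q'$ are distinct. In that case,
for $a\geq2$, the node $x_a'$ is not one of $x_1,\ldots,x_{a-1}$ and is not an
ancestor of any of them. So the positions of the first $a-1$ sites do not
depend on $g_{x_a'}$. The position of the $a$th site is
\[
F(x_a')\,g_{x_a'}\,g_{x_a}[t_a],
\]
which is an injective function of $g_{x_a'}$ when the other random elements are
fixed. By induction, the probability that all $q$ positions coincide is at most
\[
\prod_{a=2}^q c^{-1}2^{-(4k+2)(i_a-1)}.
\]
The expected number of separated sequences with a common position and with
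$i_1\geq i_0$ is therefore at most
\[
C\sum_{i\geq i_0}2^{(4k+1)i}\Bigl(\sum_{i'\geq i}2^{-i'}\Bigr)^{q-1}
\leq C'\sum_{i\geq i_0}2^{-i},
\]
where $C$ and $C'$ depend only on $k$ and $c$. This is less than $1$ for some
$i_0\geq 1$. Fix a choice of the elements $g_x$ for which there is no such
sequence.

Consider the sites of generation at least $i_0$ that have a given position.
Their nodes have fewer than $q$ distinct predecessors for each parity. Each
predecessor accounts for at most $b$ nodes, and each node for at most $3$
sites. So there are fewer than $6bq$ such sites. Only finitely many sites have
generation less than $i_0$, and so the fibers of $F$ have bounded size.
\end{proof}

We use two facts about growth. If $\Gamma$ is infinite and has a nilpotent
subgroup of finite index, then $\vol(R)\asymp R^d$ for a positive integer $d$,
the \emph{degree} of $\Gamma$ (Bass~\cite{B}, Guivarc'h~\cite{Gu}). If $\Gamma$
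has no such subgroup, then $\vol(R)/R^d\to\infty$ for every $d$. This is
Gromov's theorem~\cite{Gr}, in the form proved by van den Dries and
Wilkie~\cite{DW}.

\begin{theorem}\label{thm:group}
Let $G$ be a Cayley graph of an infinite finitely generated group $\Gamma$.
Then
\[
L(G)=\begin{cases}
\lceil d/2\rceil+1&\text{if $\Gamma$ is virtually nilpotent of degree $d$,}\\
\infty&\text{otherwise.}
\end{cases}
\]
For every integer $L$ with $2\leq L\leq L(G)$, some rational band matrix over
$G$ becomes doubly stochastic after exactly $L$ scalings.
\end{theorem}

\begin{proof}
If $\vol(R)\asymp R^d$, then~\eqref{eq:test} holds with $k=\lceil d/2\rceil$,
and Theorem~\ref{thm:volume} gives $L(G)\leq\lceil d/2\rceil+1$.

The value $L=2$ is attained by a $2\times2$ matrix. Let $L=k+2$ with $k\geq1$.
If $\Gamma$ is virtually nilpotent, suppose also that
$L\leq\lceil d/2\rceil+1$, which is equivalent to $2k+1\leq d$. In both cases,
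the hypothesis of Lemma~\ref{lem:embed} holds. Composition with $F$ turns every
band matrix over $T(k,4)$ into a band matrix over $G$. The matrix of
Lemma~\ref{lem:tree} has stopping time $L$.
\end{proof}

\begin{corollary}
Let $d\geq1$. Let $A=(a_{x,y})_{x,y\in\Z^d}$ be a nonnegative matrix, with no
zero row or column, such that $a_{x,y}=0$ whenever $|x-y|$ is sufficiently
large. If $A$ becomes doubly stochastic after finitely many scalings, then it
does so after at most $\lceil d/2\rceil+1$ scalings. For every $d$, some
rational matrix of this form needs exactly $\lceil d/2\rceil+1$ scalings.
\end{corollary}

\begin{proof}
The upper bound is part of Theorem~\ref{thm:group}. The extremal matrix in that
theorem has its rows and columns indexed by the same set $X$, with a map
$\pi:X\to\Z^d$ whose fibers have at most $m$ elements, for some $m$. Number the
elements of each fiber with integers $s\in\{0,\ldots,m-1\}$. Sending the
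element numbered $s$ over $(x_1,\ldots,x_d)$ to $(mx_1+s,x_2,\ldots,x_d)$
embeds $X$ in $\Z^d$, and keeps the nonzero entries within a bounded distance
of the diagonal. Put the identity matrix on the complement of the image. This
does not change the stopping time.
\end{proof}

\end{document}
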